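# Proving the Saddle-Escaping Guarantee of the DP-Trust Region Method via Two Sign Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu showed that their Differentially Private Trust Region method (DP-TR) finds an $O(\alpha)$-second-order stationary point of a non-convex empirical risk in $\mathbb{R}^p$ from $\tilde O(p/(\alpha^{1.75}\epsilon))$ samples. The known route to this result uses the global optimality theorem for the trust-region sub-problem, a tail bound for Gaussian vectors, and a spectral norm bound for Wigner matrices. In this paper we give a proof of about one page that quotes none of them. Flipping the signs of two random test vectors reduces all the noise estimates to the tail of one scalar Gaussian. Flipping the sign of one coordinate of the step gives what is needed about the sub-problem, since the privacy noise almost surely excludes its degenerate case. The algorithm and its parameters are unchanged, all constants are explicit, and the failure probability improves from $\zeta+T/p^c$ to $\zeta$.

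**Keywords:** Differential Privacy · Empirical Risk Minimization · Trust Region Method

## 1 Introduction

A model trained on personal records can reveal those records. Differential privacy (DP) [6] limits this risk by requiring that no single record have much influence on the distribution of the model. For supervised learning, this leads to the following problem.

**Definition 1 (DP-ERM).** *For a dataset $D=\{x_1,\dots,x_n\}$ and a loss $\ell$, DP-ERM asks for a differentially private algorithm that approximately minimizes*
$$L(w)=L(w,D)=\frac1n\sum_{i=1}^n\ell(w,x_i),\qquad w\in\mathbb{R}^p .$$

For non-convex losses, a common goal is an $\alpha$-second-order stationary point ($\alpha$-SOSP), at which the gradient is small and the Hessian is nearly positive semidefinite. Wang and Xu [17] introduced DP-TR for this purpose. Their main result [17, Theorem 2] takes the radius $r=\sqrt{\alpha/\rho}$ and $T=6\sqrt\rho\Delta/\alpha^{1.5}$ iterations. It states that DP-TR returns an $O(\alpha)$-SOSP with probability at least $1-\zeta-T/p^c$ once
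$$n\ge\Omega\Big(\frac{p\ln\frac1\zeta\sqrt{\ln\frac1\delta}}{\alpha^{1.75}\epsilon}\Big).\tag{1}$$
Here $c>0$ is universal, and $\Omega$ hides $\ln\frac1\alpha$ and the constants $G,M,\rho,\Delta$ of Section 3.2.

The shortest route to (1) that we know in the literature combines the inexact trust-region analysis of [13] with three outside results. The first characterizes the global minimizers of a non-convex quadratic on a ball [4, 12]. Its usual proof separates interior from boundary solutions and needs a limiting argument for tangent directions. The second bounds the norm of the gradient noise. The third bounds the spectral norm of the Hessian noise, usually by constructing a net of the sphere, counting its points, and controlling the approximation error [14].

**Our Contributions:** We replace these three results by two short symmetry arguments.

1. We track a single noise quantity, the largest error that the noise causes in the gradient of the quadratic model. A random guess in a doubled ball does at least as well as the worst-case directions with probability at least $4^{-p-1}$. The scalar Gaussian tail is therefore enough to bound it (Lemma 1).
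2. The noise added for privacy makes every coordinate of the gradient non-zero in an eigenbasis of the noisy Hessian. Negating one coordinate of the step then gives both the curvature bound and the model decrease, with no case analysis and no limit (Lemma 2).

Beyond these two lemmas, the proof uses only calculus and the diagonalization of symmetric matrices. It appears in full in Sections 4.2 and 4.3. The standard privacy proof is included in the Supplementary Material. We do not treat the sub-sampled variant DP-STR of [17].

## 2 Related Work

The private search for an SOSP was first studied in [16], with a sample size proportional to $\alpha^{-2}$, and [17] lowered this to $\alpha^{-1.75}$. The authors of [8] gave an elementary method based on gradient and negative-curvature steps. However, their bound is proportional to $\alpha^{-2}$, and their proof quotes both Gaussian vector concentration and the Wigner tail bound. Better rates through other algorithms are studied in [7, 10, 11, 15], where [10] also corrects an issue in the saddle-escape procedure of [7]. Those results do not imply a guarantee for DP-TR.

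For the fixed-radius trust region method, the basic principle is that a large dual variable forces descent, while a small one certifies stationarity. It comes from lecture notes of Ye, as presented in [5, Section 2.5], and [13, Theorem 3.1] extended it to inexact derivatives. We keep this principle in Section 4.3 and claim no credit for it. Both analyses start from the full optimality conditions of the sub-problem, which [17] quotes as its Lemma 6. The proofs of [17] are in a supplement that was not available to us, so our comparison is with [13] together with the concentration bounds used in [8].

Both of our lemmas have antecedents. Testing a multilinear form on random vectors is a known device [9]. The closest argument to Lemma 1 is the PAC-Bayesian proof of [18, Proposition 2], which builds on work of Catoni and of Oliveira and also places two small balls inside an enlarged ball. That proof uses the variational formula for entropy, where we average over four signs. The sign observation in Lemma 2 is familiar from hidden convexity [1], and [3, Section 5] perturbs the linear term deliberately to remove the so-called hard case. We use the fact that DP-TR already contains such a perturbation.

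## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $B$ for the closed unit ball of $\mathbb{R}^p$. A centered Gaussian $Z$ with variance at most $v$ satisfies $\mathbb{P}(Z>t)\le e^{-t^2/(2v)}$ for $t>0$. This is the only tail bound in the proof of the main theorem.

### 3.1 Differential Privacy

**Definition 2 (Differential Privacy [6]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb{P}(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb{P}(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record.*

### 3.2 Optimization

Our assumptions are those of [17].

**Assumption 1.** $L$ attains its minimum, and $\Delta=L(w^0)-\min_w L(w)$ for the initial point $w^0$.

**Assumption 2.** Every $\ell(\cdot,x)$ is twice differentiable. The function, its gradient and its Hessian are Lipschitz with positive constants $G$, $M$ and $\rho$, respectively.

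**Definition 3.** *A point $w$ is an $\alpha$-SOSP of $L$ if $\|\nabla L(w)\|\le\alpha$ and $\nabla^2L(w)\succeq-\sqrt{\rho\alpha}\,I$.*

A trust-region step is a global minimizer $h$ of a quadratic
$$m(h)=\langle g,h\rangle+\tfrac12\langle Ah,h\rangle\quad\text{over }\|h\|\le r,\tag{2}$$
where $A$ is symmetric. Since the ball is convex, $\langle\nabla m(h),h'-h\rangle\ge0$ for all feasible $h'$. Hence either $\nabla m(h)=0$ or $h=-r\nabla m(h)/\|\nabla m(h)\|$. The number $\lambda=\|\nabla m(h)\|/r$ therefore satisfies
$$g+Ah=-\lambda h,\qquad\lambda\ge0,\qquad\lambda(\|h\|-r)=0.\tag{3}$$
Conversely, (3) forces $\lambda=\|\nabla m(h)\|/r$. Thus $\lambda$ is exactly the *dual variable* used in [17].

## 4 Methodology

We first state the algorithm and its guarantees, then prove the two lemmas, and finally combine them.

### 4.1 Differentially Private Trust Region Method

Algorithm 1 is the method of [17]. Ties in Step 2(c) are broken by any fixed measurable rule.

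> **Algorithm 1** DP-TR [17]
>
> **Input:** $\epsilon,\delta$, radius $r$, iteration number $T$, initial point $w^0$, accuracy $\alpha$.
>
> 1. Set $\phi=\big(\sqrt{\epsilon+\ln\frac1\delta}-\sqrt{\ln\frac1\delta}\big)^2$, $\ \sigma^2=\frac{4G^2T}{n^2\phi}$ and $\sigma_2^2=\frac{4pM^2T}{n^2\phi}$.
> 2. For $k=0,\dots,T-1$:
>    - (a) Independently draw $\xi_k\sim\mathcal N(0,\sigma^2I_p)$ and a symmetric matrix $H_k$ with i.i.d. $\mathcal N(0,\sigma_2^2)$ entries on and above the diagonal.
>    - (b) Let $m_k$ be the model (2) with $g_k=\nabla L(w^k)+\xi_k$ and $A_k=\nabla^2L(w^k)+H_k$.
>    - (c) Compute its minimizer $h^k$ and dual variable $\lambda^k$, and set $w^{k+1}=w^k+h^k$.
>    - (d) If $\lambda^k\le\sqrt{\rho\alpha}$, output $w^{k+1}$ and stop.

The privacy guarantee is the same as in [17]. As usual, the inputs must be chosen independently of the data, for example from a public upper bound on $\Delta$.

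**Theorem 1.** *Under Assumption 2, Algorithm 1 is $(\epsilon,\delta)$-DP for all $\epsilon>0$ and $\delta\in(0,1)$.*

The next theorem is an explicit form of the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\alpha,\epsilon>0$ and $\delta,\zeta\in(0,1)$. Take $r=\sqrt{\alpha/\rho}$ and any positive integer $T\ge6\sqrt\rho\Delta/\alpha^{1.5}$. If*
$$n\ \ge\ \frac{34}{\alpha}\sqrt{\frac T\phi\,\big(G^2+8pM^2r^2\big)\,\ln\frac{4^{p+1}T}{\zeta}},\tag{4}$$
*then with probability at least $1-\zeta$, Algorithm 1 stops and outputs a $5\alpha$-SOSP of $L$.*

*Remark 1.* Theorem 2 contains [17, Theorem 2]. Take $T=\lceil T_0\rceil$, where $T_0=6\sqrt\rho\Delta/\alpha^{1.5}\ge1$ is the iteration number of [17]. We read (1) with the usual conventions $\epsilon=O(\ln\frac1\delta)$ and $\zeta\le\frac12$. Some such conventions are necessary for (1), as Supplement B shows, while (4) needs none. We have
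$$\phi^{-1/2}=\frac{\sqrt{\epsilon+\ln\frac1\delta}+\sqrt{\ln\frac1\delta}}{\epsilon}=O\Big(\frac{\sqrt{\ln\frac1\delta}}{\epsilon}\Big).$$
Since $T\le2T_0$, the right side of (4) is
$$O\Big(\frac{\sqrt{\ln\frac1\delta}}{\alpha^{1.75}\epsilon}\,(1+\sqrt{p\alpha})\,\sqrt{p+\ln\tfrac T\zeta}\Big).$$
The inequality $T_0\ge1$ gives $\alpha\le(6\sqrt\rho\Delta)^{2/3}$, so $1+\sqrt{p\alpha}=O(\sqrt p)$. Also $p+\ln\frac T\zeta=O\big(p(1+\ln T)\ln\frac1\zeta\big)$. Hence (1) implies (4), even with $\sqrt{\ln\frac1\zeta}$ in place of $\ln\frac1\zeta$, and the term $T/p^c$ is not needed.

### 4.2 Two Sign Flips

The first lemma controls the gradient noise and the Hessian noise together.

**Lemma 1.** *Let $(\xi,H)$ be drawn as in Step 2(a), and put $\eta=\max_{\|h\|\le r}\|\xi+Hh\|$ and $s^2=\sigma^2+8r^2\sigma_2^2$. Then for all $t>0$,*
$$\mathbb{P}(\eta>t)\le4^{p+1}e^{-t^2/(8s^2)}.$$

*Proof.* Let $\beta(x,y)=\langle x,\xi+rHy\rangle$, so that $\eta=\max_{x,y\in B}\beta(x,y)$. Draw $X$ and $Y$ uniformly from $2B$, independently of each other and of the noise.

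First fix the noise, and let $u,v\in B$ attain the maximum. The balls $u+B$ and $v+B$ lie in $2B$, so with probability $4^{-p}$ we have $X\in u+B$ and $Y\in v+B$. Given this event, $x=X-u$ and $y=Y-v$ are independent and uniform on $B$. The four numbers $\beta(u\pm x,v\pm y)$ thus have the same distribution. Their average is $\beta(u,v)=\eta$, because $\beta$ is affine in each argument. So one of them is always at least $\eta$, and each is at least $\eta$ with probability at least $\frac14$. This shows that $\mathbb{P}(\beta(X,Y)\ge\eta\mid\xi,H)\ge4^{-p-1}$, and therefore
$$\mathbb{P}(\eta>t)\le4^{p+1}\,\mathbb{P}(\beta(X,Y)>t).$$

Now fix $X$ and $Y$ instead. Then $\beta(X,Y)$ is a centered Gaussian with variance
$$\sigma^2\|X\|^2+r^2\sigma_2^2\Big(\sum_iX_i^2Y_i^2+\sum_{i<j}(X_iY_j+X_jY_i)^2\Big)\le\sigma^2\|X\|^2+2r^2\sigma_2^2\|X\|^2\|Y\|^2\le4s^2 .$$
The scalar tail bound finishes the proof. ∎

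The second lemma describes the step.

**Lemma 2.** *Let $h$ solve (2), with dual variable $\lambda$. If $g$ has no zero coordinate in some orthonormal eigenbasis of $A$, then $A\succ-\lambda I$ and $m(h)\le-\lambda r^2/2$.*

*Proof.* In that basis, $m(h)=\sum_i(g_ih_i+\frac12a_ih_i^2)$, where the $a_i$ are the eigenvalues of $A$. Negating $h_i$ keeps the point feasible and changes $m$ by $-2g_ih_i$, so $g_ih_i\le0$. By (3), $(a_i+\lambda)h_i=-g_i\neq0$. Hence $a_i+\lambda=-g_i/h_i>0$ for every $i$. Using (3) again,
$$m(h)=\tfrac12\langle g,h\rangle-\tfrac\lambda2\|h\|^2\le-\tfrac\lambda2r^2.\qquad∎$$

### 4.3 Proof of Theorem 2

Note that $\alpha=\rho r^2$, $\sqrt{\rho\alpha}=\rho r$ and $T\alpha r/6\ge\Delta$.

**The good event.** Draw all $T$ noise pairs in advance. We have $s^2=4T(G^2+8pM^2r^2)/(n^2\phi)$ and $34^2>4\cdot288$, so (4) gives $\alpha^2/(288s^2)\ge\ln(4^{p+1}T/\zeta)$. By Lemma 1 with $t=\alpha/6$ and a union bound, with probability at least $1-\zeta$,
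$$\|\xi_k+H_kh\|\le\alpha/6\qquad\text{for all }k<T\text{ and }\|h\|\le r.\tag{5}$$
Comparing $h$ with $-h$ in (5) also gives $\|H_k\|\le\alpha/(6r)=\rho r/6$.

Given the earlier iterations and $H_k$, the matrix $A_k$ is fixed, while $g_k$ is a non-degenerate Gaussian vector. Its coordinates in a fixed eigenbasis of $A_k$ are almost surely non-zero. So Lemma 2 almost surely applies in every iteration that is executed. From now on we assume this and (5).

**The model error.** Write $L(w^k+h)=L(w^k)+m_k(h)+e_k(h)$. Then $e_k(0)=0$, and
$$\nabla e_k(h)=\int_0^1\big(\nabla^2L(w^k+th)-\nabla^2L(w^k)\big)h\,dt-(\xi_k+H_kh),$$
$$\nabla^2e_k(h)=\nabla^2L(w^k+h)-\nabla^2L(w^k)-H_k .$$
For $\|h\|\le r$, the first identity gives $\|\nabla e_k(h)\|\le\frac\rho2\|h\|^2+\frac\alpha6$. Integrating this from $0$ to $h$ gives $|e_k(h)|\le\frac\rho6r^3+\frac\alpha6r$. Altogether,
$$|e_k(h)|\le\tfrac13\alpha r,\qquad\|\nabla e_k(h)\|\le\tfrac23\alpha,\qquad\|\nabla^2e_k(h)\|\le\tfrac76\rho r.\tag{6}$$

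**The algorithm stops.** If it does not stop in iteration $k$, then $\lambda^k>\rho r$. By Lemma 2 and (6),
$$L(w^{k+1})-L(w^k)=m_k(h^k)+e_k(h^k)<-\tfrac12\alpha r+\tfrac13\alpha r=-\tfrac16\alpha r .$$
If this happened $T$ times, $L$ would fall by more than $\Delta$, which is impossible.

**The output is an SOSP.** In the stopping iteration, $\lambda^k\le\rho r$. By (3), Lemma 2 and (6),
$$\|\nabla L(w^{k+1})\|=\|-\lambda^kh^k+\nabla e_k(h^k)\|\le\tfrac53\alpha,$$
$$\nabla^2L(w^{k+1})=A_k+\nabla^2e_k(h^k)\succeq-\tfrac{13}6\sqrt{\rho\alpha}\,I .$$
Since $\frac{13}6<\sqrt5$, the point $w^{k+1}$ is a $5\alpha$-SOSP. ∎

## 5 Conclusion

We gave a self-contained proof of the main guarantee of DP-TR, for the original algorithm under the original assumptions. One sign flip takes the place of vector and matrix concentration, and another takes the place of the global optimality theorem for the sub-problem. With Ye's descent principle, they yield a $5\alpha$-SOSP with probability $1-\zeta$ under the explicit sample bound (4).

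## References

1. Ben-Tal, A., Teboulle, M.: Hidden convexity in some nonconvex quadratically constrained quadratic programming. Mathematical Programming **72**, 51–63 (1996)
2. Bun, M., Steinke, T.: Concentrated differential privacy: Simplifications, extensions, and lower bounds. In: Theory of Cryptography Conference. pp. 635–658 (2016)
3. Carmon, Y., Duchi, J.C.: First-order methods for nonconvex quadratic minimization. arXiv:2003.04546 (2020)
4. Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM (2000)
5. Curtis, F.E., Lubberts, Z., Robinson, D.P.: Concise complexity analyses for trust-region methods. arXiv:1802.07843 (2018)
6. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Theory of Cryptography Conference. pp. 265–284 (2006)
7. Ganesh, A., Liu, D., Oh, S., Thakurta, A.: Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. In: Advances in Neural Information Processing Systems (2023)
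8. Gao, C., Wright, S.J.: Differentially private optimization for smooth nonconvex ERM. arXiv:2302.04972 (2023)
9. Khot, S., Naor, A.: Linear equations modulo 2 and the $L_1$ diameter of convex bodies. SIAM Journal on Computing **38**(4), 1448–1463 (2008)
10. Liu, D., Talwar, K.: Adaptive batch size for privately finding second-order stationary points. In: International Conference on Learning Representations (2025)
11. Lowy, A., Ullman, J., Wright, S.J.: How to make the gradients small privately: Improved rates for differentially private non-convex optimization. arXiv:2402.11173 (2024)
12. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM Journal on Scientific and Statistical Computing **4**(3), 553–572 (1983)
13. Shen, Z., Zhou, P., Fang, C., Ribeiro, A.: A stochastic trust region method for non-convex minimization. arXiv:1903.01540 (2019)
14. Tao, T.: Topics in Random Matrix Theory. American Mathematical Society (2012)
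15. Tao, Y., Zhang, Z., Yu, D., Cheng, X., Dressler, F., Wang, D.: Second-order convergence in private stochastic non-convex optimization. In: Advances in Neural Information Processing Systems (2025)
16. Wang, D., Chen, C., Xu, J.: Differentially private empirical risk minimization with non-convex loss functions. In: International Conference on Machine Learning. pp. 6526–6535 (2019)
17. Wang, D., Xu, J.: Escaping saddle points of empirical risk privately and scalably via DP-trust region method. In: ECML PKDD (2020)
18. Zhivotovskiy, N.: Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198 (2021)

## Supplementary Material

Neither part below is used in the proof of Theorem 2.

### A Proof of Theorem 1

This is the Gaussian calculation of [2], written out for completeness. Continue the updates for all $T$ iterations, even after the stopping test succeeds. Let $z_k$ list the entries of $g_k/\sigma$ and the upper triangle of $A_k/\sigma_2$, including the diagonal. The output, or the failure to produce one, is a function of $(z_0,\dots,z_{T-1})$.

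Given its predecessors, $z_k$ has law $\mathcal N(\mu_k,I)$ under $D$ and $\mathcal N(\mu_k',I)$ under a neighboring dataset $D'$. Replacing a record moves the gradient by at most $2G/n$, and it moves the Hessian by at most $2M\sqrt p/n$ in Frobenius norm. So $b_k=\mu_k-\mu_k'$ satisfies $\|b_k\|^2\le2\phi/T$. The log-likelihood ratio of the whole sequence is
$$Z=\sum_{k<T}\Big(\langle b_k,z_k-\mu_k\rangle+\tfrac12\|b_k\|^2\Big).$$
Taking conditional expectations one iteration at a time gives $\mathbb{E}_De^{tZ}\le e^{(t^2+t)\phi}$ for $t>0$. By the definition of $\phi$, we have $\epsilon=\phi+2\sqrt{\phi\ln(1/\delta)}$. Markov's inequality with $t=\sqrt{\ln(1/\delta)/\phi}$ then gives $\mathbb{P}_D(Z>\epsilon)\le\delta$. Hence, for every event $S$,
$$\mathbb{P}_D(S)\le\mathbb{P}_D(S\cap\{Z\le\epsilon\})+\delta\le e^\epsilon\,\mathbb{P}_{D'}(S)+\delta.\qquad∎$$

### B The Conventions in Remark 1

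We show that (1) cannot be sufficient uniformly over all $\epsilon>0$ and $\zeta\in(0,1)$. Let $\ell(w,x)=\cos w_1$ and $w^0=0$, so that $G=M=\rho=1$ and $\Delta=2$ in every dimension. Fix $\alpha\le1$, so that $T\ge12$. Fix also $\epsilon,\delta,\zeta$, and let $p\to\infty$ with $n\le p/\sqrt\epsilon$.

By Lemma 2, stopping in iteration $k$ almost surely requires $A_k\succ-I$, and hence $H_k\succ-2I$. Since $\phi\le\epsilon$, we have $\sqrt p\,\sigma_2\ge2\sqrt T>2$. Wigner's semicircle law [14, Section 2.4] says that the eigenvalue distribution of $H_k/(\sqrt p\,\sigma_2)$ converges in probability to the semicircle distribution on $[-2,2]$. So with probability tending to one, every $H_k$ with $k<T$ has an eigenvalue below $-\sqrt p\,\sigma_2<-2$, and the algorithm outputs nothing.

On the other hand, (1) allows $n\le p/\sqrt\epsilon$ when $\epsilon$ is large enough compared with $\ln\frac1\delta$, or when $\zeta$ is close enough to $1$. The success probability it asserts would then tend to $1-\zeta>0$. Both regimes must therefore be excluded from (1). Theorem 2 covers them under condition (4).
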